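# Multi-Product Newsvendor Problem with Demand Substitution: Asymptotically Optimal Running-Time Exponents under SETH

Claude

*Autonomous unpublished manuscript*

This paper asks how far the stochastic integer programming approach of Zhang, Xie and Sarin to the multi-product newsvendor problem with customer-driven demand substitution can be improved. With $n$ products and $N$ scenarios, their stronger formulation amounts to a choice among $(N+1)^n$ linear programs. We first show that $(2\sqrt{\kappa/\varepsilon}+3)^n$ linear programs suffice for a $(1-\varepsilon)$-optimal order when margins and demands are positive. Here $\kappa$ depends only on the critical ratios and the relative spread of demand.

Our main result is that both exponents, $n$ for $N$ and $n/2$ for $1/\varepsilon$, are optimal up to a factor $1-o(1)$ as $n$ grows, assuming the Strong Exponential Time Hypothesis (SETH). For every $\gamma>0$ and every sufficiently large fixed $n$, we construct one substitution matrix for which SETH rules out accuracy of order $N^{-2}$ in time $O(N^{(1-\gamma)n})$. The hard instances have identical prices, arbitrarily weak substitution, and correlated demands within an arbitrarily small percentage of a nominal value. Without any hypothesis, we also show that for fixed $n\ge5$ a mixed-integer convex formulation of the profit function can require $(n-3-o(1))\log_2N$ integer variables, while $n\lceil\log_2(N+1)\rceil$ always suffice.

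*Key words:* Newsvendor Problem, Demand Substitution, Stochastic Integer Program, Fine-Grained Complexity, Approximation Scheme

---

## 1. Introduction

A retailer often stocks a few similar products, such as several models of one phone. When one model sells out, some of its customers buy another. The order quantities must therefore be chosen jointly, usually from a long list of demand scenarios obtained from sales records or simulation.

Zhang et al. (2021) modeled this decision as a mixed-integer linear program (MILP). Their stronger formulation, MILP Model 2, cuts the range of each order quantity at the $N$ realized demands and selects one interval for each of the $n$ products. Every selection leaves a linear program (LP), so $(N+1)^n$ LPs solve the problem. Their experiments become harder as $N$ grows, and they close by asking for efficient exact algorithms for large stochastic instances.

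This raises three questions. First, can any algorithm substantially lower the exponent $n$, for example by exploiting the submodularity of the profit? Second, how much is saved by accepting a small loss of profit? Third, how many of the formulation's $O(nN)$ binary variables are needed? We answer these questions to leading order in $n$. The answers to the first two are conditional on SETH.

### 1.1. Relevant Literature

Parlar and Goyal (1984) and Rajaram and Tang (2001) studied newsvendor models with proportional substitution. Netessine and Rudi (2003) derived optimality conditions for many products and showed that the profit need not be concave. Besides their formulations, Zhang et al. (2021) proposed a double greedy algorithm and a Lagrangian bound, neither of which has an accuracy parameter. They also proved strong NP-hardness, using one scenario, an unbounded number of products, and substitution rates above one. That proof gives no information about the dependence on $N$. Recent approximation algorithms for stockout-based substitution (e.g., Feldman et al. 2026, Sun and Udwani 2026) concern models in which customers arrive one at a time. We know of no earlier lower bound for the present model with a fixed number of products.

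For other nonconvex problems in fixed dimension, Knauer et al. (2015) proved parameterized hardness of norm maximization, and Froese et al. (2025) proved it for two-layer ReLU networks. Reductions of this kind determine the exponent only up to a constant factor, whereas we determine its leading constant.

Several of our tools have precedents. Pătraşcu and Williams (2010) distributed the variables of a formula among a fixed number of unknowns. Encoding truth assignments by residues goes back to Stockmeyer and Meyer (1973). Chen (2018) used the Chinese remainder theorem in SETH reductions, and Abboud et al. (2019) used digit packing. Our upper bound adapts the grids of mesh $\sqrt\varepsilon$ that Vavasis (1992) used for indefinite quadratic programs, together with the logarithmic encoding of Vielma et al. (2010). Our bound on integer variables uses the midpoint argument of Lubin et al. (2022).

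### 1.2. Summary of Main Contributions

- (i) We coarsen MILP Model 2 so that, under Assumption 1 below, $O(1+\sqrt{\kappa/\varepsilon})$ intervals per product give a $(1-\varepsilon)$-optimal order for every $N$ (Theorem 1).
- (ii) Under SETH, no algorithm achieves this accuracy in time $f(n)(N+\varepsilon^{-1/2})^{(1-\gamma)n}$ times a polynomial in the input length, for any $\gamma>0$ and any function $f$ (Theorem 2 and Corollary 1). This is our main result. Its proof lets a single linear form of the order quantities test a whole clause. It then realizes arbitrary restrictions on such forms with linearly many scenarios.
- (iii) For fixed $n\ge5$, the worst-case number of integer variables in a formulation of the profit function lies between $(n-3-o(1))\log_2N$ and $n\lceil\log_2(N+1)\rceil$ (Theorems 1 and 3). This result is unconditional.

Section 2 states the model and Section 3 gives the upper bound. Section 4 presents two reductions, from which Section 5 derives the lower bounds. Section 6 concludes. The longer proofs are in the Supplement.

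*Notation:* We write $[n]=\{1,\dots,n\}$ and $(t)_+=\max\{t,0\}$. Vectors and matrices are bold, and $\mathbf e$ is the all-ones vector. The distance from a real number $t$ to the nearest integer is $\|t\|$.

## 2. Model Formulation

We use the Multi-product Newsvendor Problem with Customer-driven Demand Substitution (MPNP-CDS) in the notation of Zhang et al. (2021). Product $i\in[n]$ has price $p_i$, cost $c_i$ and salvage value $s_i$, with $p_i\ge c_i\ge s_i$. Put $\bar P_i=p_i-c_i$ and $\bar S_i=p_i-s_i$. One unit of unmet primary demand for product $j$ creates $\alpha_{ji}\ge0$ units of demand for product $i$, and $\alpha_{ii}=0$. Scenario $k\in[N]$ has demand $\mathbf D^k\ge\mathbf 0$ and probability $m_k$. All data are rational. The problem is

$$
v^*=\max_{\mathbf Q\in\mathbb R^n_+}\Big\{\Pi(\mathbf Q):=\sum_{i}\bar P_iQ_i-\sum_k m_k\sum_i\bar S_i\Big(Q_i-D_i^k-\sum_j\alpha_{ji}(D_j^k-Q_j)_+\Big)_+\Big\}.\tag{1}
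$$

We call the outer positive part in (1) the *leftover* of product $i$ in scenario $k$. Raising $Q_i$ above $M_i:=\max_k(D_i^k+\sum_j\alpha_{ji}D_j^k)$ cannot increase the profit, so we may restrict $\mathbf Q$ to $[\mathbf 0,\mathbf M]$. An order is *$(1-\varepsilon)$-optimal* if its profit is at least $(1-\varepsilon)v^*$.

Our relative guarantee uses Assumption 3 of Zhang et al. (2021), with positive margins and nominal demands.

**Assumption 1** *Every $\bar P_i$ is positive. There are $\mathbf D>\mathbf 0$, $\underline\delta\in[0,1)$ and $\bar\delta\ge0$ such that $(1-\underline\delta)\mathbf D\le\mathbf D^k\le(1+\bar\delta)\mathbf D$ for all $k$.*

Under this assumption, define
$$
\kappa=\frac{\underline\delta+\bar\delta}{1-\underline\delta}\,\max_i\frac{\bar S_i}{\bar P_i}.
$$

The lower bounds hold for a much narrower class. For the rest of the paper, fix arbitrary rationals $p>c>s$ and $\theta,\eta\in(0,1)$.

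**Definition 1 (Regular Instance)** *An instance is regular if:*

- *(a) every product has price $p$, cost $c$ and salvage value $s$;*
- *(b) $\sum_i\alpha_{ji}\le\theta$ for every $j$;*
- *(c) the scenarios, listed with repetitions, are equally likely; and*
- *(d) all demands are integers in $[(1-\eta)\bar D,(1+\eta)\bar D]$ for some $\bar D>0$.*

Regular instances satisfy Assumption 1 with a fixed $\kappa$. With one scenario they are trivial, since ordering the demand is optimal (Zhang et al. 2021, Corollary 1). Their difficulty thus comes from uncertainty.

**Definition 2 ($\varepsilon$-Formulation)** *An $\varepsilon$-formulation of an instance is a convex set of points $(\mathbf Q,t,\mathbf y,\mathbf z)$, where $\mathbf z$ is the vector of integer variables, such that:*

- *(a) for each $\mathbf Q\in[\mathbf 0,\mathbf M]$, the set contains a point $(\mathbf Q,\Pi(\mathbf Q),\mathbf y,\mathbf z)$ with integral $\mathbf z$; and*
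- *(b) each point of the set with integral $\mathbf z$ satisfies $t\le\Pi(\mathbf Q)+\varepsilon v^*$.*

The definition does not limit the number of constraints or continuous variables.

## 3. Upper Bound: A Coarsened MILP Formulation

In this section, we keep all scenarios but use fewer intervals. For each product $j$, choose breakpoints $0=b_{j0}\le\dots\le b_{jI}=M_j$. Let $\hat u_j^k$ be the piecewise linear interpolant of $q\mapsto(D_j^k-q)_+$ at these points. Define $\hat\Pi$ by replacing $(D_j^k-Q_j)_+$ with $\hat u_j^k(Q_j)$ in (1).

Take distinct vectors $\boldsymbol\chi_1,\dots,\boldsymbol\chi_I\in\{0,1\}^{\lceil\log_2I\rceil}$. Consider the following MILP, whose constraints range over all $i,j,k$:

$$
\begin{aligned}
\max\ \ &t\\
\text{s.t.}\ \ &t\le\textstyle\sum_i\bar P_iQ_i-\sum_k\sum_im_k\bar S_iy_i^k,\\
&y_i^k\ge Q_i-D_i^k-\textstyle\sum_j\alpha_{ji}u_j^k,\qquad y_i^k\ge0,\\
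&Q_j=\textstyle\sum_{\tau\in[I]}(\lambda_{j\tau}b_{j,\tau-1}+\lambda'_{j\tau}b_{j\tau}),\\
&u_j^k=\textstyle\sum_{\tau\in[I]}\big(\lambda_{j\tau}(D_j^k-b_{j,\tau-1})_++\lambda'_{j\tau}(D_j^k-b_{j\tau})_+\big),\\
&\textstyle\sum_{\tau\in[I]}(\lambda_{j\tau}+\lambda'_{j\tau})=1,\qquad\boldsymbol\lambda,\boldsymbol\lambda'\ge\mathbf 0,\\
&\mathbf z_j=\textstyle\sum_{\tau\in[I]}(\lambda_{j\tau}+\lambda'_{j\tau})\boldsymbol\chi_\tau,\qquad\mathbf z_j\text{ binary}.
\end{aligned}\tag{2}
$$

A binary vector is an extreme point of the cube, so each $\mathbf z_j$ selects one interval. Hence (2) maximizes $\hat\Pi$ over $[\mathbf 0,\mathbf M]$. It has $n\lceil\log_2I\rceil$ binary variables and can be solved through $I^n$ LPs.

**Theorem 1** *The breakpoints can be chosen in polynomial time so that the following hold.*

*(i) For every instance, (2) is a $0$-formulation with $I=N+1$.*

*(ii) Under Assumption 1, for every $\varepsilon>0$, (2) is an $\varepsilon$-formulation with*
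$$I\le\min\{N+1,\ 2\sqrt{\kappa/\varepsilon}+3\},$$
*and its optimal orders are $(1-\varepsilon)$-optimal.*

*Proof:* See Section A.1. □

Part (i) is MILP Model 2 with a standard encoding. Part (ii) holds because an interval contributes an error proportional to its length times its probability.

**Remark 1** The proof shows that $2K+1$ intervals per product give an additive error of at most $\sum_{i,j}\bar S_i\alpha_{ji}W_j/(4K^2)$, where $W_j$ is the range of the demand for product $j$. The ten-product instances of Zhang et al. (2021) have $\bar S_i\le73$, $W_j\le95$ and row sums $0.8$. For them, 19 intervals per product, instead of up to 1,001, guarantee an error below 172. This is less than 1% of the reported profits.

## 4. Lower Bounds: Two Reductions

We pass from satisfiability to the MPNP-CDS through an intermediate problem. Call a $d\times R$ matrix $\mathbf a$ *admissible* if $d\ge3$, its entries are positive integers, and its first column is $\mathbf e$. Its *forms* are the linear functions
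$$
\ell_{r,T}(\mathbf x)=\sum_{j\in T}a_{jr}x_j,\qquad r\in[R],\quad\emptyset\ne T\subseteq[d].
$$
Let $\mathcal L$ be this indexed family.

**(Linear Form Problem, LFP($\mathbf a$))** The input is an integer $B\ge1$ and a set $Z_\ell\subseteq\{0,1,\dots,\ell(B\mathbf e)\}$ of forbidden values for each $\ell\in\mathcal L$. A *solution* is a vector $\mathbf x\in\mathbb Z_+^d$ with $\mathbf e^\top\mathbf x=B$ and $\ell(\mathbf x)\notin Z_\ell$ for all $\ell$. The task is to decide whether a solution exists.

The matrix $\mathbf a$ is fixed. From here on, constants in $O(\cdot)$ may depend on $\mathbf a$, on $n$ and on the other fixed parameters.

### 4.1. From Satisfiability to Linear Forms

A $w$-CNF formula is a conjunction of clauses with at most $w$ literals each. Suppose that its $\nu$ variables are stored in about $n$ integers of size $B\approx2^{\nu/n}$. A clause can involve $w$ of these integers, so listing its violations takes about $B^w$ entries. This would lose a factor $w$ in the exponent.

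Linear forms avoid the loss. For example, the number $3x_1+2x_2$ takes only $O(B)$ values, yet it determines both $x_1\bmod2$ and $x_2\bmod3$. We store truth values as residues and choose small coefficients that expose exactly the residues a clause needs. Every column of $\mathbf a$ will cost one product, so we also arrange for few columns to serve all clauses.

**Proposition 1** *Fix integers $w\ge3$ and $\Delta\ge1$, and let $\sigma\in(0,1)$. For every sufficiently large $n$, there is an admissible $d\times R$ matrix $\mathbf a$ with $1+d+R=n$ and the following property. Every $w$-CNF formula with $\nu$ variables, each occurring in at most $\Delta$ clauses, can be converted into an instance of LFP($\mathbf a$) that has a solution exactly when the formula is satisfiable. The instance has*
$$B=O\big(2^{(1+\sigma)^3\nu/n}\big),$$
*and the conversion takes time $B\cdot\mathrm{poly}(\nu)$.*

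*Proof:* See Section A.2. □

### 4.2. From Linear Forms to the MPNP-CDS

We use one *upstream* product, $d$ *middle* products and $R$ *downstream* products. Demand spills from each tier to the next, and the middle orders represent $\mathbf x$. One scenario will produce a leftover proportional to one of the following *elementary terms*:

- a *hinge* $(\ell(\mathbf x)-t)_+$, where $\ell\in\mathcal L$ and $t\in\{0,1,\dots,\ell(B\mathbf e)\}$;
- a *cap* $\min\{x_j,t\}$, where $j\in[d]$ and $t\in\{\frac12,\frac32,\dots,B-\frac12\}$.

Hinges can penalize any set of values of a form, but only together with a quadratic term. The next lemma completes these quadratic terms to a multiple of $(\mathbf e^\top\mathbf x-B)^2$, which vanishes on solutions. Call $\mathbf x\in[0,B]^d$ *far* if its distance from every solution is at least $1/2$ in the maximum norm. If there is no solution, every point is far.

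**Lemma 1** *Fix an admissible $\mathbf a$ and an integer $\Gamma\ge1$. From an instance of LFP($\mathbf a$), one can construct a sum $G$ of $O(B)$ elementary terms, an integer $h$ with $B\le h=O(B)$, and a positive integer $G_0=O(B^2)$ such that*
$$\Phi(\mathbf x):=G(\mathbf x)-h\Gamma\,\mathbf e^\top\mathbf x+G_0$$
*is nonnegative on $[0,B]^d$, is zero at every solution, and is at least $1/4$ at every far point.*

*Proof:* See Section A.3. □

Additional scenarios hold the upstream and downstream orders in place. This gives the second reduction.

**Proposition 2** *Let $\mathbf a$ be an admissible $d\times R$ matrix and $n=1+d+R$. There are a rational $n\times n$ substitution matrix $\boldsymbol\alpha$ and an integer $C$ with the following property. In time $B\cdot\mathrm{polylog}(B)$, every instance of LFP($\mathbf a$) can be converted into a regular instance with matrix $\boldsymbol\alpha$, a rational $V>0$, and an affine map $\mathbf Q(\cdot):[0,B]^d\to[\mathbf 0,\mathbf M]$ such that:*

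*(i) $B\le N\le CB$, and all demands are at most $CN$;*

*(ii) $v^*=\max_{\mathbf x\in[0,B]^d}\Pi(\mathbf Q(\mathbf x))\le V$;*

*(iii) $\Pi(\mathbf Q(\mathbf x))=V$ if $\mathbf x$ is a solution; and*

*(iv) $\Pi(\mathbf Q(\mathbf x))\le\big(1-\frac1{CN^2}\big)V$ if $\mathbf x$ is far.*

*Proof:* See Section A.4. □

**Remark 2** Two tiers would not suffice. Suppose that no product of a regular instance both sends and receives demand, and let $T$ be the set of senders. The total leftover in scenario $k$ is the minimum of
$$\sum_{j\in T}y_j+\sum_{i\notin T}\Big(Q_i-D_i^k-\sum_{j\in T}\alpha_{ji}(D_j^k-Q_j+y_j)\Big)_+$$
over $y_j\ge(Q_j-D_j^k)_+$, because row sums below one make this expression nondecreasing in each $y_j$. Problem (1) is then a single LP.

## 5. Lower Bounds: Running Time and Integer Variables

### 5.1. Running Time

SETH states that for every $\gamma>0$ there is a $w$ such that satisfiability of $w$-CNF formulas with $\nu$ variables cannot be decided in time $O(2^{(1-\gamma)\nu})$. The weaker Exponential Time Hypothesis (ETH) states that, for some $\mu\in(0,1)$, the case $w=3$ cannot be decided in time $O(2^{\mu\nu})$. We use the following published result.

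**Lemma 2 (Sparsification; Impagliazzo et al. 2001, Impagliazzo and Paturi 2001)** *For all $w\ge3$ and $\sigma>0$, there is a $\Delta$ with the following property. In time $2^{\sigma\nu}\mathrm{poly}(\nu)$, every $w$-CNF formula with $\nu$ variables can be written as a disjunction of at most $2^{\sigma\nu}$ $w$-CNF formulas on the same variables, in each of which every variable occurs in at most $\Delta$ clauses.*

In the next problem, the products, prices and substitution rates are all fixed.

**(Gap Problem, GAP($\boldsymbol\alpha,C$))** The input is a rational $V>0$ and $N$ scenarios, with demands at most $CN$, that form a regular instance with matrix $\boldsymbol\alpha$. The task is to distinguish $v^*=V$ from $v^*\le(1-\frac1{CN^2})V$.

**Theorem 2** *Assume SETH, and let $\gamma\in(0,1)$. For every sufficiently large $n$, there are a rational $n\times n$ matrix $\boldsymbol\alpha$ and an integer $C$ such that GAP($\boldsymbol\alpha,C$) cannot be solved in time $O(N^{(1-\gamma)n})$. Under ETH alone, the same conclusion holds for some $\gamma\in(0,1)$.*

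*Proof:* See Section A.5. □

**Corollary 1** *Assume SETH, and let $L$ denote the input length. For any $\gamma\in(0,1)$ and any function $f$, no algorithm finds a $(1-\varepsilon)$-optimal order for all regular instances and all $\varepsilon>0$ in time*
$$f(n)\,\big(N+\varepsilon^{-1/2}\big)^{(1-\gamma)n}\,\mathrm{poly}(L).$$
*In particular, there is no exact algorithm with running time $f(n)N^{(1-\gamma)n}\mathrm{poly}(L)$, and no approximation scheme with running time $f(n)\varepsilon^{-(1-\gamma)n/2}\mathrm{poly}(L)$.*

*Proof:* Fix a large $n$ and take $\boldsymbol\alpha$ and $C$ from Theorem 2 applied with $\gamma/2$. Run the algorithm with $\varepsilon=1/(3CN^2)$, so that $L=O(N\log N)$. The returned order earns at least $(1-\varepsilon)V$ in one case of the gap problem and at most $(1-3\varepsilon)V$ in the other. Since $\Pi$ is Lipschitz, evaluating it with $O(\log N)$ bits of precision separates the cases. For large enough $n$, the total time is $O(N^{(1-\gamma/2)n})$, a contradiction. □

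Thus, under SETH, enumerating the intervals of MILP Model 2 is optimal among exact algorithms to leading order in the exponent. Enumerating the intervals of (2) is optimal in the same sense among approximation schemes for bounded $\kappa$.

### 5.2. Number of Integer Variables

Proposition 2 also yields instances with many optimal orders, no two of which have a nearly optimal midpoint. This gives an unconditional bound.

**Theorem 3** *For every fixed $n\ge5$, there are a constant $C$ and regular instances with arbitrarily large $N$ such that, for $0\le\varepsilon<1/(CN^2)$, every $\varepsilon$-formulation has at least*
$$(n-3)\big(\log_2N-O(\sqrt{\log N})\big)$$
*integer variables.*

*Proof:* See Section A.6. □

For $\varepsilon=1/(2CN^2)$, the bound equals $\big(\frac{n-3}2-o(1)\big)\log_2(1/\varepsilon)$. On the same instances, formulation (2) uses at most $\frac n2\log_2(1/\varepsilon)+O(1)$ binary variables.

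## 6. Concluding Remarks

The formulation of Zhang et al. (2021) can be improved in two ways. Its intervals can be encoded with logarithmically many binary variables. When $\kappa$ is bounded and a relative loss $\varepsilon$ is acceptable, they can also be merged into $O(\varepsilon^{-1/2})$ intervals per product. After these changes, the worst-case number of integer variables is optimal to leading order in $n$. Under SETH, so is the exponent of the running time.

Theorem 2 requires a large number of products, a specially constructed substitution matrix and correlated demands. It does not determine the exponent for a given small $n$, for uniform substitution rates, or for independent demands. These cases are natural subjects for further work.

## References

Abboud, A., Bringmann, K., Hermelin, D., and Shabtay, D. (2019). SETH-based lower bounds for subset sum and bicriteria path. *Proceedings of SODA*.

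Behrend, F. A. (1946). On sets of integers which contain no three terms in arithmetical progression. *Proceedings of the National Academy of Sciences*, 32(12):331–332.

Chen, L. (2018). On the hardness of approximate and exact (bichromatic) maximum inner product. *Proceedings of CCC*.

Feldman, J., Zhang, H., and Huang, Y. (2026). Inventory and assortment optimization under general choice: A unified approximation framework. arXiv:2611.05708.

Froese, V., Grillo, M., Hertrich, C., and Stargalla, M. (2025). Parameterized hardness of zonotope containment and neural network verification. arXiv preprint.

Impagliazzo, R. and Paturi, R. (2001). On the complexity of k-SAT. *Journal of Computer and System Sciences*, 62(2):367–375.

Impagliazzo, R., Paturi, R., and Zane, F. (2001). Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4):512–530.

Knauer, C., König, S., and Werner, D. (2015). Fixed-parameter complexity and approximability of norm maximization. *Discrete & Computational Geometry*, 53(2):276–295.

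Lubin, M., Vielma, J. P., and Zadik, I. (2022). Mixed-integer convex representability. *Mathematics of Operations Research*, 47(1):720–749.

Netessine, S. and Rudi, N. (2003). Centralized and competitive inventory models with demand substitution. *Operations Research*, 51(2):329–335.

Parlar, M. and Goyal, S. (1984). Optimal ordering decisions for two substitutable products with stochastic demands. *Opsearch*, 21(1):1–15.

Pătraşcu, M. and Williams, R. (2010). On the possibility of faster SAT algorithms. *Proceedings of SODA*.

Rajaram, K. and Tang, C. S. (2001). The impact of product substitution on retail merchandising. *European Journal of Operational Research*, 135(3):582–601.

Stockmeyer, L. J. and Meyer, A. R. (1973). Word problems requiring exponential time. *Proceedings of STOC*.

Sun, S. and Udwani, R. (2026). Dynamic assortment optimization under arbitrary demand distributions: The uniform price setting. arXiv:2611.18421.

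Vavasis, S. A. (1992). Approximation algorithms for indefinite quadratic programming. *Mathematical Programming*, 57:279–311.

Vielma, J. P., Ahmed, S., and Nemhauser, G. (2010). Mixed-integer models for nonseparable piecewise-linear optimization: Unifying framework and extensions. *Operations Research*, 58(2):303–315.

Zhang, J., Xie, W., and Sarin, S. C. (2021). Multiproduct newsvendor problem with customer-driven demand substitution: A stochastic integer program perspective. *INFORMS Journal on Computing*. doi:10.1287/ijoc.2020.0966.

---

# Supplement

## A. Proofs

### A.1 Proof of Theorem 1

(i) Use $0$, $M_j$ and $D_j^1,\dots,D_j^N$ as the breakpoints of product $j$. Every interpolant is then exact, so $\hat\Pi=\Pi$.

(ii) Let $K=\lfloor\sqrt{\kappa/\varepsilon}\rfloor+1$. If $N+1\le2K+1$, use part (i). Otherwise, we proceed in three steps.

**(1) Breakpoints.** Let $W_j=\max_kD_j^k-\min_kD_j^k$. For product $j$, use the following points:

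- $0$ and $M_j$;
- $\min_kD_j^k+\tau W_j/K$ for $\tau=0,\dots,K$;
- the lower $\tau/K$-quantile of its demand for $\tau=1,\dots,K-1$.

After sorting, these give $I=2K+1$ intervals, some possibly degenerate. The interior of each interval has probability at most $1/K$. If this probability is positive, the interval has length at most $W_j/K$.

**(2) Additive error.** Let $Q_j$ lie in one of these intervals, say $[b,b']$. If $D_j^k\notin(b,b')$, then $\hat u_j^k$ is exact on $[b,b']$. Otherwise,
$$0\le\hat u_j^k(Q_j)-(D_j^k-Q_j)_+\le\frac{(D_j^k-b)(b'-D_j^k)}{b'-b}\le\frac{b'-b}4.$$
The expectation of this difference over $k$ is therefore at most $W_j/(4K^2)$. Since $(\cdot)_+$ is nondecreasing and 1-Lipschitz,
$$0\le\hat\Pi(\mathbf Q)-\Pi(\mathbf Q)\le\frac1{4K^2}\sum_{i,j}\bar S_i\alpha_{ji}W_j.\tag{3}$$

**(3) Relative error.** Choose $T\subseteq[n]$ uniformly at random. Order nothing of the products in $T$, and order $(1-\underline\delta)\sum_{j\in T}\alpha_{ji}D_j$ units of each $i\notin T$. This order has no leftover in any scenario. For $i\ne j$, the event $\{j\in T,\ i\notin T\}$ has probability $1/4$. Hence
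$$v^*\ge\frac{1-\underline\delta}4\sum_{i,j}\bar P_i\alpha_{ji}D_j.$$
Since $W_j\le(\underline\delta+\bar\delta)D_j$, the right side of (3) is at most $\kappa v^*/K^2\le\varepsilon v^*$. Thus (2) is an $\varepsilon$-formulation. A maximizer $\hat{\mathbf Q}$ of $\hat\Pi$ satisfies
$$\Pi(\hat{\mathbf Q})\ge\hat\Pi(\hat{\mathbf Q})-\varepsilon v^*\ge(1-\varepsilon)v^*.\qquad\square$$

### A.2 Proof of Proposition 1

**(1) The matrix.** Set
$$b_0=\Big\lceil\frac{w\Delta+w+1}\sigma\Big\rceil,\qquad b=b_0+w\Delta,\qquad d=1+\Big\lceil\frac n{1+\sigma}\Big\rceil,\qquad R=n-1-d.$$
Choose an integer $u\ge1/\sigma$ such that $(2^u,2^{u+1})$ contains $b$ distinct primes $\pi_1,\dots,\pi_b$. Such a $u$ exists by the prime number theorem. Note that $2^u\ge b\ge w$.

Give the elements of $[d]$ distinct binary labels of length $\lceil\log_2d\rceil$. Let $\mathcal H$ consist of the subsets of $[d]$ obtained by prescribing at most $w$ bits of the label. Then $|\mathcal H|\le(2\lceil\log_2d\rceil+1)^w$. Moreover,
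$$\text{if }j\in T\subseteq[d]\text{ and }|T|\le w,\text{ then some }H\in\mathcal H\text{ has }H\cap T=\{j\}.\tag{4}$$
Indeed, for each other element of $T$, prescribe one bit of the label of $j$ on which the two labels differ.

A *pattern* is a set of at most $w$ pairs $(i,H)\in[b]\times\mathcal H$ with distinct first entries. Each pattern $r$ defines a column
$$a_{jr}=\prod_{(i,H)\in r:\ j\notin H}\pi_i,\qquad j\in[d].$$
The empty pattern gives $\mathbf e$, which we place first. There are at most $(b|\mathcal H|+1)^w$ patterns. This number is polylogarithmic in $n$, whereas $R$ grows linearly. For large $n$, all these columns therefore fit, and we fill the remaining columns with $\mathbf e$. The resulting matrix is admissible and does not depend on the formula. Its entries are at most $2^{(u+1)w}$.

**(2) Storing an assignment.** Each variable shares a clause with at most $(w-1)\Delta$ others. A greedy coloring with $w\Delta$ colors thus gives distinct colors to the variables of every clause. Split each color class into as few groups of size at most $\lceil\nu/b_0\rceil$ as possible. There are at most $b_0+w\Delta=b$ groups, and the variables of a clause lie in distinct groups.

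Let
$$J=\Big\lceil\frac{\lceil\nu/b_0\rceil}{(d-1)u}\Big\rceil,\qquad\beta=2^{(u+1)(b+w+1)},\qquad B=d\beta^J.$$
Distribute the variables of group $i$ among *cells* $(i,j,\tau)$, where $j\in[d-1]$ and $0\le\tau<J$, with at most $u$ variables in each cell.

Call an integer *legal* if it lies in $[0,\beta^J)$ and all its base-$\beta$ digits are smaller than $\pi_1\cdots\pi_b$. Let $x_1,\dots,x_{d-1}$ be legal, and let $y_{j\tau}$ be digit $\tau$ of $x_j$. These integers encode an assignment: the variables of cell $(i,j,\tau)$ take, in order, the lowest binary digits of $y_{j\tau}\bmod\pi_i$. Since $\pi_i>2^u$, the Chinese remainder theorem shows that every assignment has an encoding.

Because $b+w+1\le(1+\sigma)b_0$, we have
$$\log_2B\le\frac\nu{d-1}\cdot\frac{u+1}u\cdot\frac{b+w+1}{b_0}+O(1)\le(1+\sigma)^3\frac\nu n+O(1).$$

**(3) Reading a clause from one form.** We may assume that no clause is empty. Consider a clause whose variables lie in cells $(i_q,j_q,\tau_q)$, for $q=1,\dots,w'$ with $w'\le w$. Let $T=\{j_1,\dots,j_{w'}\}$. By (4), choose $H_q\in\mathcal H$ with $H_q\cap T=\{j_q\}$. The $i_q$ are distinct, so the pairs $(i_q,H_q)$ form a pattern $r$. Assign the form $\ell=\ell_{r,T}$ to the clause.

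For legal integers,
$$\sum_{j\in T}a_{jr}y_{j\tau}<w\,2^{(u+1)(w+b)}\le\beta.$$
No carries occur, so this sum is digit $\tau$ of $\ell(\mathbf x)$. The prime $\pi_{i_q}$ divides $a_{jr}$ for every $j\in T\setminus\{j_q\}$, and it does not divide $a_{j_qr}$. Therefore
$$y_{j_q\tau_q}\equiv a_{j_qr}^{-1}\cdot\big(\text{digit }\tau_q\text{ of }\ell(\mathbf x)\big)\pmod{\pi_{i_q}}.\tag{5}$$
Thus $\ell(\mathbf x)$ determines the value of every variable in the clause.

**(4) The forbidden sets.** Start with all sets empty. For each clause, with assigned form $\ell$, and each $t\in\{0,\dots,\ell(B\mathbf e)\}$, apply rule (5) with $t$ in place of $\ell(\mathbf x)$. Add $t$ to $Z_\ell$ if the decoded values falsify the clause. Also, for each $j\in[d-1]$, forbid all illegal values of the form $\ell_{1,\{j\}}(\mathbf x)=x_j$. This takes time $B\cdot\mathrm{poly}(\nu)$.

In any solution, $x_1,\dots,x_{d-1}$ are legal, and by (5) the assignment they encode satisfies every clause. Conversely, encode a satisfying assignment and put $x_d=B-\sum_{j<d}x_j\ge0$. By legality and (5), no form takes a forbidden value. □

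### A.3 Proof of Lemma 1

**(1) Three identities.** Let $\omega(z)=(z-\lfloor z\rfloor)(\lceil z\rceil-z)$. This function is nonnegative and vanishes at integers. For an integer $U\ge1$ and $z\in[0,U]$,
$$\sum_{t=0}^{U-1}2(z-t)_+=z^2+z+\omega(z),\tag{6}$$
$$\sum_{t=0}^{U-1}2\min\{z,t+\tfrac12\}=2Uz-z^2+\|z\|^2.\tag{7}$$
Both sides of (6) agree at integers and are affine between consecutive integers. For (7), let $\bar z$ be an integer nearest to $z$. The left side equals
$$2Uz-\sum_{t=0}^{\bar z-1}(2z-2t-1)=2Uz-2\bar zz+\bar z^2,$$
which is the right side.

For $\ell\in\mathcal L$, put $U=\ell(B\mathbf e)$. Let $g_\ell:[0,U]\to[0,1]$ interpolate the indicator of $Z_\ell$ linearly between integers. Its initial slope and its changes of slope are integers in $[-2,2]$. Adding these to the coefficients in (6) gives
$$z^2+z+\omega(z)+g_\ell(z)-g_\ell(0)=\sum_{t=0}^{U-1}n_{\ell t}(z-t)_+,\qquad n_{\ell t}\in\{0,\dots,4\}.\tag{8}$$

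**(2) Completing the square.** Let $\bar a$ be the largest entry of $\mathbf a$. Write $\sum_{\ell\in\mathcal L}\ell(\mathbf x)^2=\mathbf x^\top\mathbf A\mathbf x$, where $\mathbf A$ is symmetric with nonnegative integer entries, and let $\bar A$ be its largest entry. Define
$$\Lambda=2\bar A+d^2\bar a^2,\qquad E_j=A_{jj}+\sum_{l\ne j}(\Lambda-A_{jl})-\Lambda.$$
These are constants. Since $d\ge3$, we have $E_j\ge2(\Lambda-\bar A)-\Lambda=d^2\bar a^2$.

Add up the following sums of elementary terms:

- one copy of (8) with $z=\ell(\mathbf x)$, for each $\ell\in\mathcal L$;
- $\Lambda-A_{jl}$ copies of (6) with $z=x_j+x_l$ and $U=2B$, for each $j<l$;
- $E_j$ copies of (7) with $z=x_j$ and $U=B$, for each $j$.

Here $x_j+x_l$ is a form because the first column of $\mathbf a$ is $\mathbf e$. The quadratic part of the total is
$$\mathbf x^\top\mathbf A\mathbf x+\sum_{j<l}(\Lambda-A_{jl})(x_j+x_l)^2-\sum_jE_jx_j^2=\Lambda(\mathbf e^\top\mathbf x)^2.$$
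Its linear part is $\sum_j\lambda_jx_j$, with nonnegative integers $\lambda_j=O(B)$.

Let $h=2\Lambda B+\max_j\lambda_j$. For each $j$, add $h\Gamma-2\Lambda B-\lambda_j\ge0$ copies of the hinge $(x_j-0)_+$. The resulting sum $G$ has $O(B)$ elementary terms. With $G_0=\Lambda B^2+\sum_\ell g_\ell(0)$, we obtain on $[0,B]^d$
$$\Phi(\mathbf x)=\Lambda(\mathbf e^\top\mathbf x-B)^2+\sum_{\ell\in\mathcal L}g_\ell(\ell(\mathbf x))+\sum_jE_j\|x_j\|^2+\Omega(\mathbf x),\tag{9}$$
where
$$\Omega(\mathbf x)=\sum_{\ell\in\mathcal L}\omega(\ell(\mathbf x))+\sum_{j<l}(\Lambda-A_{jl})\,\omega(x_j+x_l).$$

**(3) The gap.** Every term in (9) is nonnegative and vanishes at a solution. Suppose that $\Phi(\mathbf x)<1/4$, and let $\bar{\mathbf x}\in\{0,\dots,B\}^d$ be a nearest integer vector. Since $E_j\ge d^2\bar a^2$, we have $|x_j-\bar x_j|<1/(2d\bar a)$ for all $j$. Thus $|\ell(\mathbf x)-\ell(\bar{\mathbf x})|<1/2$ for every form, including $\mathbf e^\top\mathbf x$.

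If $\mathbf e^\top\bar{\mathbf x}\ne B$, the first term of (9) exceeds $1/4$. If $\ell(\bar{\mathbf x})\in Z_\ell$, then $g_\ell(\ell(\mathbf x))>1/2$. Both are impossible, so $\bar{\mathbf x}$ is a solution and $\mathbf x$ is not far. □

### A.4 Proof of Proposition 2

Let $\bar P=p-c$, $\bar S=p-s$ and $\rho=\bar P/\bar S\in(0,1)$. Let $\bar a$ be the largest entry of $\mathbf a$.

**(1) The instance.** Fix an integer $\Gamma$ with $\max\{d,R\bar a\}/\Gamma\le\min\{\theta,\rho/2\}$. The rate from the upstream product to each middle product is $1/\Gamma$. The rate from middle product $j$ to downstream product $r$ is $a_{jr}/\Gamma$. All other rates are zero, so every row sum is at most $\min\{\theta,\rho/2\}$.

Take $G$, $h$ and $G_0$ from Lemma 1, and let $N_0$ be the number of terms of $G$, counted with repetitions. Let $N$ be the smallest integer such that
$$\rho N\in\mathbb Z,\qquad\rho N\ge\max\{2N_0,h\},\qquad(1-\rho)N\ge N_0+h.$$
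Then $B\le N=O(B)$. The $N$ equally likely scenarios are $\mathbf D^k=\bar D\mathbf e+\boldsymbol\zeta^k$, where $\bar D=\lceil(\Gamma+d\bar a)B/\eta\rceil$. The table lists the deviations $\boldsymbol\zeta^k$, with all unlisted entries equal to zero.

| Type | Number of scenarios | Upstream | Middle | Downstream |
|---|---|---|---|---|
| (a) | one per hinge $(\ell_{r,T}(\mathbf x)-t)_+$ of $G$ | $\Gamma B$ | $B$ on $T$ | $(t-\ell_{r,T}(B\mathbf e))/\Gamma$ at $r$ |
| (b) | one per cap $\min\{x_j,t\}$ of $G$ | $\Gamma B$ | $t$ at $j$ | $-t/\Gamma$ at $r=1$ |
| (c) | $\rho N-h$ | $0$ | $0$ | $0$ |
| (d) | $h$ | $\Gamma B$ | $0$ | $0$ |
| (e) | $(1-\rho)N-N_0$ | $0$ | $B$ on $[d]$ | $0$ |

All deviations have absolute value at most $\eta\bar D$. There are at least $h$ scenarios of type (e).

Write $\boldsymbol\xi=\mathbf Q-\bar D\mathbf e$. Then $\Pi(\mathbf Q)=n\bar P\bar D+\frac{\bar S}NF(\boldsymbol\xi)$, where
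$$F(\boldsymbol\xi)=\rho N\,\mathbf e^\top\boldsymbol\xi-\sum_k\sum_i\Big(\xi_i-\zeta_i^k-\sum_j\alpha_{ji}(\zeta_j^k-\xi_j)_+\Big)_+.$$

**(2) Locating an optimal order.** Every leftover is nondecreasing in every coordinate of $\boldsymbol\xi$. We make the following four changes in order, one coordinate at a time, and check that none decreases $F$.

- *Raise each negative coordinate to zero.* While $\xi_i<0$, product $i$ has no leftover in scenarios of types (c)–(e). In each scenario, the total leftover of the other products grows at a rate of at most $\rho/2$, the bound on the row sums. The slope of $F$ is thus at least $\rho N-N_0-\rho N/2\ge0$.
- *Lower the upstream coordinate to zero.* While it is positive, its own leftover has slope one in all scenarios of types (c) and (e). There are at least $\rho N$ of these, so the slope of $F$ is nonpositive.
- *Lower each middle coordinate exceeding $B$ to $B$.* Types (c) and (e) now have no unmet upstream demand. Above $B$, the product's own leftover has slope one in these scenarios, so the slope of $F$ is again nonpositive.
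- *Lower each downstream coordinate to zero.* The $\rho N$ scenarios of types (c) and (d) have no unmet primary demand in the middle tier. The product's own leftover has slope one in all of them, so the slope of $F$ is nonpositive.

Hence the maximum is attained at some $\boldsymbol\xi=(0,\mathbf x,\mathbf 0)$ with $\mathbf x\in[0,B]^d$. Define $\mathbf Q(\mathbf x)=\bar D\mathbf e+(0,\mathbf x,\mathbf 0)$. This order is nonnegative and is at most the demand of type (e), so it lies in $[\mathbf 0,\mathbf M]$.

**(3) Evaluating the profit.** Consider the order $\mathbf Q(\mathbf x)$. The upstream product has no leftover. Middle product $j$ has leftover $x_j$ in type (c) and none in type (e). It also has none in types (a), (b) and (d), where it receives $B$ units of demand from upstream.

A downstream product with zero deviation has no leftover. In type (a), the designated downstream product has leftover
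$$\frac1\Gamma\Big(\ell_{r,T}(B\mathbf e)-t-\sum_{j\in T}a_{jr}(B-x_j)\Big)_+=\frac{(\ell_{r,T}(\mathbf x)-t)_+}\Gamma.$$
In type (b), it has leftover
$$\frac{\big(t-(t-x_j)_+\big)_+}\Gamma=\frac{\min\{x_j,t\}}\Gamma.$$
Summing over the scenarios gives
$$F(0,\mathbf x,\mathbf 0)=h\,\mathbf e^\top\mathbf x-\frac{G(\mathbf x)}\Gamma=\frac{G_0-\Phi(\mathbf x)}\Gamma.$$
Therefore
$$\Pi(\mathbf Q(\mathbf x))=V-\frac{\bar S}{\Gamma N}\Phi(\mathbf x),\qquad V:=n\bar P\bar D+\frac{\bar SG_0}{\Gamma N}.$$

Parts (ii) and (iii) now follow from Lemma 1. Since $0<V=O(N)$, the loss at a far point is at least $\bar S/(4\Gamma N)\ge V/(CN^2)$ for a large enough constant $C$. This proves (iv).

Finally, all demands are $O(N)$ and are multiples of $1/(2\Gamma)$. Multiplying demands, orders and $V$ by $2\Gamma$ multiplies all profits by $2\Gamma$ and preserves (ii)–(iv). The instance is then regular, and (i) holds after enlarging $C$. The construction lists $O(B)$ numbers of $O(\log B)$ bits, each obtained by a constant number of arithmetic operations. □

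### A.5 Proof of Theorem 2

Let $w\ge3$ and $\sigma\in(0,1)$ be parameters chosen below. Take $\Delta$ from Lemma 2. Let $n\ge1/(1-\gamma)$ be large enough for Proposition 1, and take $\mathbf a$ from that proposition. Take $\boldsymbol\alpha$ and $C$ from Proposition 2.

Suppose that GAP($\boldsymbol\alpha,C$) can be solved in time $O(N^{(1-\gamma)n})$. Given a $w$-CNF formula with $\nu$ variables, apply Lemma 2. Apply Propositions 1 and 2 to each resulting formula. This yields at most $2^{\sigma\nu}$ instances of the gap problem, each with
$$N=O\big(2^{(1+\sigma)^3\nu/n}\big).$$
An instance has $v^*=V$ if its formula is satisfiable. Otherwise every point is far, and $v^*\le(1-\frac1{CN^2})V$.

Since $(1-\gamma)n\ge1$, constructing and solving all these instances decides the original formula in time
$$2^{[\sigma+(1-\gamma)(1+\sigma)^3]\nu}\,\mathrm{poly}(\nu).\tag{10}$$

Under SETH, let $\sigma=\gamma/16$ and choose $w$ for which time $O(2^{(1-\gamma/4)\nu})$ is impossible. Since $(1+\sigma)^3\le1+7\sigma$, the bracket in (10) is at most $1-\gamma+8\sigma=1-\gamma/2$. This is a contradiction.

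Under ETH with constant $\mu$, let $w=3$, $\sigma=\mu/4$ and $\gamma=1-\mu/32$. The bracket is then at most $\mu/4+8\mu/32=\mu/2$, again a contradiction. □

### A.6 Proof of Theorem 3

Behrend (1946) showed that, for every large $q$, there is a set $Y\subseteq\{0,\dots,q\}$ with $|Y|\ge q\,2^{-O(\sqrt{\log q})}$ that does not contain the average of any two of its distinct elements.

Take $d=n-2\ge3$, $R=1$, $\mathbf a=\mathbf e$ and $B=dq$. For each $j\in[d-1]$, forbid all values of $x_j$ outside $Y$, and forbid nothing else. The first $d-1$ coordinates determine the last one, so there are exactly $|Y|^{n-3}$ solutions.

Two distinct solutions differ in some coordinate $j\le d-1$. That coordinate of their midpoint is a multiple of $1/2$ outside $Y$, so the midpoint is far.

Apply Proposition 2. It gives a regular instance with $N=\Theta(q)$ and $v^*=V$. Consider an $\varepsilon$-formulation with $\varepsilon<1/(CN^2)$. For every solution $\mathbf x$, it contains a point $(\mathbf Q(\mathbf x),V,\mathbf y,\mathbf z)$ with integral $\mathbf z$.

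Suppose that the integer vectors of two distinct solutions $\mathbf x$ and $\mathbf x'$ agree modulo 2. The midpoint of the two corresponding points then belongs to the convex set and has integral $\mathbf z$. As $\mathbf Q(\cdot)$ is affine, Definition 2(b) and Proposition 2(iv) give
$$V\le\Pi\Big(\mathbf Q\Big(\frac{\mathbf x+\mathbf x'}2\Big)\Big)+\varepsilon V\le\Big(1-\frac1{CN^2}+\varepsilon\Big)V<V,$$
which is impossible.

The solutions therefore have distinct parity vectors. The number of integer variables is at least
$$\log_2|Y|^{n-3}\ge(n-3)\big(\log_2N-O(\sqrt{\log N})\big).\qquad\square$$
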